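# Twisted Abstractions: The Topology of Zero-Shot Generalization in Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular networks are expected to generalize to new combinations of modules because learning favors shared representations. The neural race of Saxe, Sodhani and Lewallen (2022) explains this bias in Gated Deep Linear Networks, but leaves open whether a maximally shared solution has to generalize. We show that the answer is topological. The trained pathways present a group, and the optimal networks correspond to its orthogonal representations. All of these networks share one subspace per layer, and all tie in the race. Only the trivial representation is correct on every untrained pathway. The others are *twisted*. Twisted solutions can attract gradient flow with a probability that does not vanish with the initialization scale. Noisy training can select them with probability tending to one, and then perform at chance. The original routing network is safe because its group is trivial. Once its hidden layer is also gated, every finitely presented group occurs, and it becomes undecidable whether a training set guarantees zero-shot generalization.

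## 1. Introduction

A network built from reusable modules has far more pathways than can be trained. Its value depends on what it does on the remaining ones. Saxe et al. (2022) introduced Gated Deep Linear Networks (GDLNs) to study this question. They argued that solutions which share more structure learn faster, and so win a race against those which share less. In their routing network, the shared solution transfers to unseen routes, reliably so once about 40% of routes are trained.

This account has two steps: learning produces sharing, and sharing produces generalization. Here we examine the second step. **Is the maximally shared solution unique, and if it is not, when do its versions agree on pathways that were never trained?**

Two modules can use the same hidden subspace while coding it differently, for instance up to a rotation. Training requires these rotations to cancel along trained pathways. It need not make them cancel along other pathways.

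Our main contributions are: (i) We classify all optimal networks by the representations of a group attached to the training set, and extend the neural race reduction to each of them (Section 3). (ii) We show that twisted solutions survive vanishing initialization (Section 4.2). (iii) We prove that noise breaks the tie against the correct solution (Section 4.3). (iv) We determine how hard it is to certify zero-shot generalization. Depending on the task, the problem is polynomial, coNP-hard or undecidable (Section 4.4). All results are theoretical. Longer proofs are in the appendices.

## 2. Gated Stages and the Group of a Curriculum

Consider a GDLN with nodes $0,\dots,L$, where $L\ge2$. Stage $k$ consists of $M_k$ parallel edges, or *modules*, from node $k-1$ to node $k$. Module $e$ has a weight matrix $W_e$. The gates activate one module per stage, giving a *pathway* $p=(p_1,\dots,p_L)$ that computes $W_p=W_{p_L}\cdots W_{p_1}$. The routing network of Saxe et al. (2022) is the case $(M_1,M_2,M_3)=(M,1,M)$.

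Every pathway is asked to perform the same task. Inputs are white, and the input-output correlation has compact singular value decomposition $A=USV^T$, of rank $r\ge1$. Hidden widths are arbitrary, subject to being at least $r$. The *identity task* in dimension $d$ is $A=I_d$. Up to scale, it is also the task of looking up one of $d$ equally frequent labels.

A *curriculum* is a probability distribution $\mu$ on pathways. Its support $\mathcal T$ is the set of trained pathways. We assume throughout that it is:

- **balanced:** each module of stage $k$ is active with probability $1/M_k$;
- **connected:** for each $k<L$, joining modules of stages $k$ and $k+1$ that lie on a common trained pathway gives a connected graph.

Up to a constant, the square loss with weight decay $\lambda\ge0$ is

$$\mathcal L(W)=\frac12\sum_{p\in\mathcal T}\mu_p\|W_p-A\|^2+\frac\lambda2\sum_e\|W_e\|^2. \tag{1}$$

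All matrix norms are Frobenius norms. For $\lambda>0$, we call a global minimizer of (1) an *optimal network*.

Fix a trained pathway $p^0$. Introduce a symbol $x_e$ for each module, and write $x_q=x_{q_L}\cdots x_{q_1}$ for a pathway $q$. The **group of the curriculum** is

$$\pi=\big\langle\, x_e \;\big|\; x_p=1\ \ (p\in\mathcal T),\quad x_e=1\ \ (e\in p^0)\,\big\rangle .$$

It is the fundamental group of the space obtained from the architecture graph by identifying input with output and filling each trained pathway with a disc.

The task determines a second group,

$$\mathcal O_S=\{O\in O(r):OS=SO\}.$$

This is a product of orthogonal groups $O(m_j)$, where the $m_j$ are the multiplicities of the singular values. A *twist* is a homomorphism $\rho:\pi\to\mathcal O_S$.

## 3. Optimal Networks and the Twisted Reduction

Let $\bar M=(M_1\cdots M_L)^{1/L}$ and $\alpha_k=(\bar M/M_k)^{1/2}$. A choice of *frames* is a sequence of matrices $R_0,\dots,R_L$ with $r$ orthonormal columns, where $R_0=V$ and $R_L=U$. Statements about optimal networks assume $0<\lambda<\lambda_0$. The constant $\lambda_0$ depends only on the $M_k$ and the extreme entries of $S$.

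**Theorem 1.**

**(a)** *There is a positive diagonal matrix $\hat S$, tending to $S$ as $\lambda\to0$, such that the optimal networks are exactly*

$$W_e=\alpha_k\,R_k\,\hat S^{1/L}\rho(x_e)\,R_{k-1}^T\qquad(e\text{ in stage }k), \tag{2}$$

*for a choice of frames and a twist $\rho$. Both are uniquely determined by the network. The output on any pathway $q$ is*

$$W_q=U\hat S\,\rho(x_q)\,V^T. \tag{3}$$

**(b)** *For any $\lambda\ge0$ and any twist, $W_e(t)=R_kB_k(t)\rho(x_e)R_{k-1}^T$ solves gradient flow, provided the diagonal matrices $B_k$ commute with $\mathcal O_S$ and satisfy*

$$\dot B_k=\frac1{M_k}\Big(\prod_{j\ne k}B_j\Big)\Big(S-\prod_jB_j\Big)-\lambda B_k. \tag{4}$$

**(c)** *Given any neighborhood of an optimal network, gradient flow from a Gaussian initialization has positive probability of converging to an optimal network in that neighborhood.*

The proof is in Appendix A. For the routing network with $\lambda=0$, Eq. (4) is the fully shared reduction of Saxe et al. (2022). The twist does not appear in it. All twists therefore have the same learning curve and the same weight norms. In each of them, all modules meeting at a node use the same subspace.

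The twists differ on untrained pathways. Call $q$ *correct* if $W_q=U\hat SV^T$, the output given on trained pathways. Call a curriculum **safe** for a task if every optimal network is correct on every pathway. Each generator $x_e$ equals $x_q$, where $q$ is obtained by substituting $e$ into $p^0$. Hence:

> A curriculum is safe for a task if and only if the only homomorphism $\pi\to\mathcal O_S$ is the trivial one.

### 3.1. Which groups occur

**Proposition 2.**

**(a)** *For the routing network, $\pi$ is free. Its rank is one less than the number of components of the bipartite graph of trained routes.*

**(b)** *From any finite presentation of a group $G$, one can construct in polynomial time a balanced, connected curriculum with three stages and $\pi\cong G$.*

*Proof.* (a) The hidden module lies on $p^0$, so its symbol is trivial. A trained route from $i$ to $j$ imposes $x_j=x_i^{-1}$. Each component leaves one free generator, and the generator of the component containing $p^0$ is set to $1$.

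(b) Add symbols for the identity, for inverses of generators, and for prefixes of relators. Every relation can then be written as $ab=c$. Include the relations $1a=a$ and $a1=a$ for every symbol $a$.

Give the three stages modules $u_a$, $v_a$ and $w_a$, respectively. For each relation $ab=c$, train $(u_b,v_a,w_c)$. Take $p^0=(u_1,v_1,w_1)$. The added relations make the curriculum connected, and they force $u_a=v_a=w_a^{-1}$ in $\pi$. The remaining relations become $u_au_b=u_c$, so $\pi\cong G$.

To obtain balance, replace each module by one copy for each trained pathway through it. Sample an original trained pathway uniformly, then sample a uniform copy of each of its modules. Every copy is active with the same probability, and connectivity is preserved. Two copies of a module lie on trained pathways that agree elsewhere, so they are equal in $\pi$. The group is unchanged. ∎

Part (a) shows that a connected route graph is safe for every task. Two routes per domain are enough. Part (b) shows that this is special to networks with two gated stages.

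For a finite group $G$, we can use all relations $ab=c$ with equal probability, and no copying is needed. We call this the **table curriculum** of $G$. Every pair of modules from different stages is trained together exactly once. The pathway $q=(u_b,v_a,w_c)$ has $x_q=c^{-1}ab$, so $x_q\ne1$ on every untrained pathway.

## 4. Applications and consequences

### 4.1. Sharing without generalization

We first ask whether a large fraction of trained pathways ensures safety.

**Proposition 3.** *Suppose that, for every module, more than half of the pathways through it are trained. Then $\pi$ is trivial.*

*For every $L\ge3$, there are curricula in which exactly half are trained and the following holds. Under gradient flow from any centered i.i.d. Gaussian initialization, $W_q(t)$ and $-W_q(t)$ have the same distribution for every untrained $q$ and every $t$.*

*Proof.* Under the first hypothesis, any two modules of a stage have a common trained completion. They are therefore equal in $\pi$, and equal to the module of $p^0$.

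For the second claim, number the modules of each stage $0,\dots,M-1$, with $M$ even. Train uniformly on the pathways with $\sum_kp_k$ even. This curriculum is balanced and connected. Negating all odd-numbered modules is an isometry that preserves the loss and the initial distribution. It negates every untrained output. ∎

This failure involves only signs, and linear algebra modulo 2 detects it. The next two sections concern failures that no linear test on the curriculum detects.

Recall that a group is *perfect* if its abelianization is trivial. Our running example is the table curriculum of the icosahedral group $A_5$, which is perfect. It has 60 modules per stage and 3600 trained pathways. Since $O(1)$ and $O(2)$ are solvable, it is safe for every task whose singular values have multiplicity at most two. This includes a balanced binary hierarchy on four items. It is unsafe for the identity task in dimension three.

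### 4.2. Twisted solutions in the neural race

Theorem 1(c) allows the probability of a twisted outcome to vanish with the initialization scale. We next show that it need not vanish. The setting is that of the original race, with no noise and no weight decay.

**Theorem 4.** *Let $G$ be finite, and let $\tau:G\to O(d)$ be irreducible over $\mathbb C$. Train on the table curriculum of $G$ and the identity task in dimension $d$, with $\lambda=0$ and i.i.d. $\mathcal N(0,\sigma^2)$ initial weights.*

*For every $\varepsilon>0$ there is $c>0$ such that the following holds for all sufficiently small $\sigma$. With probability at least $c$, gradient flow converges to a network with zero training loss and*

$$\|W_q-\tau(x_q)\|\le\varepsilon\qquad\text{for every pathway }q.$$

For $A_5$ and $d=3$, this network returns its input on every trained pathway. On every untrained pathway, it rotates its input by approximately a nontrivial symmetry of the icosahedron. The data are mutually diagonalizable, yet the limit is far from every network whose reduced weights are diagonal.

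The proof is in Appendix B. In the Fourier basis of $G$, the twisted solution is a single rank-one mode. It is therefore a stable direction of escape from the origin.

### 4.3. Impact of noise

Adding isotropic noise to gradient flow gives Langevin dynamics, with stationary distribution

$$\nu_\beta\propto e^{-\beta\mathcal L(W)}\,dW.$$

This is also a Bayesian posterior with a Gaussian prior. Let $\nu$ be any weak limit of $\nu_\beta$ as $\beta\to\infty$. It is supported on optimal networks, so it defines a random twist. We measure its error by

$$\operatorname{err}(\rho)=\frac1{2r}\operatorname*{avg}_q\|\rho(x_q)-I\|^2,$$

where the average is over all pathways. A uniformly random orthogonal map has expected error $1$ on this scale.

**Theorem 5.** *The following statements hold $\nu$-almost surely.*

**(a)** *If $\pi$ is perfect and the curriculum is unsafe for the task, then $\operatorname{err}(\rho)>0$.*

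**(b)** *Suppose that $\pi$ is perfect and has a nontrivial finite quotient. On the identity task in every sufficiently large dimension, $\operatorname{err}(\rho)\ge c$. The constant $c>0$ is computable from the curriculum and does not depend on the dimension.*

**(c)** *If $\pi$ is finite, then on the identity task in dimension $d$,*

$$|\operatorname{tr}\rho(g)|\le\sqrt{|\pi|^3+2|\pi|d}\qquad\text{for all }g\ne1.$$

For a perfect group, this is a zero-one law. Either every optimal network generalizes, or the low-noise limit almost surely fails to. By part (c), each untrained pathway of a table curriculum has error $1-O(d^{-1/2})$, which is chance level.

The mechanism is volume (Appendix C). Conjugating a twist by an element of $\mathcal O_S$ gives another twist. The trivial twist is fixed by this action, whereas a nontrivial twist of a perfect group sweeps out a continuous family. The incorrect solutions thus have more flat directions than the correct one.

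### 4.4. Certifying generalization

We now ask whether safety can be checked before training. Let $m$ be the largest multiplicity of a singular value of the task. Safety depends on the task only through $m$, since it means that $\pi$ has no nontrivial homomorphism to $O(m)$.

**Theorem 6.** *Consider curricula with three stages.*

**(a)** *For $m\le2$, safety is decidable in polynomial time.*

**(b)** *For $m=3$, deciding safety is coNP-hard.*

**(c)** *No algorithm decides whether a curriculum is safe for all tasks. Indeed, no algorithm distinguishes the following two cases:*

- *For every task and width, every optimal network is correct on every pathway.*
- *On all sufficiently large identity tasks, the low-noise limit almost surely has error at least some $c>0$ independent of the dimension.*

**(d)** *Among curricula that are unsafe for some task, the smallest $m$ at which safety fails has no computable bound in terms of the size of the curriculum.*

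The proof is in Appendix D. These networks have the same depth as the original routing network. The only architectural change is that the hidden layer is gated as well. Part (d) means that passing every test up to a computably chosen dimension does not certify a curriculum.

## 5. Related Work

**Gated and deep linear networks.** The framework, the diagonal reduction and the race are due to Saxe et al. (2022), building on Saxe et al. (2014). Jarvis et al. (2023; 2025) study the specialization of linear modules and the relation between GDLNs and ReLU networks. For a single chain, balanced factorizations and the induced Schatten penalty are standard (Arora et al., 2018; Dai et al., 2021), and Chen et al. (2025) prove error bounds for the regularized loss. Lemma 7 below is a self-contained version of what we need from this theory. The new issue is how chains that share modules fit together.

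**Conditions for compositional generalization.** Wiedemer et al. (2023) and Schug et al. (2024) give sufficient conditions on the training support, with connectivity central to the latter. Lippl and Stachenfeld (2024) characterize kernel models, and Chang et al. (2025) study generalization by substituting equivalent fragments. Rydel (2026) gives an exact linear-algebraic criterion for additive relations. Our criterion is necessary and sufficient for optimal networks whose modules do not commute. It shows that training every pair of modules together is not enough, and that no decidable condition can characterize safety for all tasks.

**Groups in learning and computation.** The correspondence between flat connections and representations of a fundamental group is classical. Gao et al. (2021) apply it to synchronization. Networks trained on group multiplication acquire irreducible representations (Huh, 2025; Marchetti et al., 2026), and Appendix B uses the same Fourier decomposition. There the group is in the labels. Here all pathways have the same target, and the group arises from the choice of which pathways to train. Encoding groups in constraint systems gives undecidability for nonlocal games (Slofstra, 2019) and network coding (Li, 2022). Our undecidability result rests on Bridson and Wilton (2015), and our hardness reduction follows the idea of Goldmann and Russell (2002).

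**Selection by volume.** Low-temperature measures favor higher-dimensional or more singular sets of minimizers (Hwang, 1980; Watanabe, 2009). We combine this principle with the cohomological description of deformations of representations (Weil, 1964).

## 6. Conclusion

Maximal sharing determines which subspace a gated network uses. It leaves the coding of that subspace free up to a representation of the group of the curriculum. This freedom is absent from the connected routing network, but with three gated stages it can be as complicated as any finitely presented group. Learning speed does not distinguish the resulting solutions, and noise can favor the wrong ones.

Our analysis assumes white inputs and a balanced, connected curriculum. Twists beyond signs require repeated singular values, as arise from symmetric data. Theorem 5 describes equilibrium and does not bound the time needed to reach it. Theorem 4 bounds the probability of a twisted outcome away from zero, but does not compute it. Finding the distribution of twists selected by the noiseless race remains open.

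## A. Optimal networks

### A.1. A single pathway

Put $\eta=\lambda\bar M$, and put $X_e=W_e/\alpha_k$ for $e$ in stage $k$. Since $\prod_k\alpha_k=1$ and the curriculum is balanced,

$$\mathcal L=\sum_p\mu_p\,f(X_{p_1},\dots,X_{p_L}),\qquad f(X_1,\dots,X_L)=\frac12\|X_L\cdots X_1-A\|^2+\frac\eta2\sum_k\|X_k\|^2. \tag{5}$$

**Lemma 7.** *Let $\eta>0$ be sufficiently small in terms of $L$ and the extreme entries of $S$. There is a positive diagonal matrix $\hat S$, tending to $S$ as $\eta\to0$, whose entries are equal exactly when those of $S$ are. With $D=\hat S^{1/L}$, the minimizers of $f$ are*

$$X_k=R_kDR_{k-1}^T,$$

*with uniquely determined frames. At each minimizer, the kernel of the Hessian is the tangent space to this manifold.*

*Proof.* Minimizers exist because $f$ is coercive. Write $P=X_L\cdots X_1$. Stationarity gives

$$\eta X_k=(X_L\cdots X_{k+1})^T(A-P)(X_{k-1}\cdots X_1)^T.$$

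It follows that $X_kX_k^T=X_{k+1}^TX_{k+1}$, and hence $P^TP=(X_1^TX_1)^L$. At a stationary point, therefore,

$$f=\frac12\|P-A\|^2+\frac{\eta L}2\sum_i\sigma_i(P)^{2/L}. \tag{6}$$

For $s>0$ and small $\eta$, consider $\frac12(x-s)^2+\frac{\eta L}2x^{2/L}$ on $x\ge0$. Any minimizer is close to $s$, where the function is strictly convex. The minimizer $\hat s$ is thus unique, and satisfies $s=\hat s+\eta\hat s^{2/L-1}$. For $s=0$, the minimizer is $0$.

By von Neumann's trace inequality and its equality case, the unique minimizer of (6) is $P=U\hat SV^T$. The networks in the statement attain this value. Conversely, a minimizer has $X_1^TX_1=VD^2V^T$. Define $R_k=X_kR_{k-1}D^{-1}$ inductively. The identities $X_kX_k^T=X_{k+1}^TX_{k+1}$ show that these are frames and that $X_k=R_kDR_{k-1}^T$. The formula also proves uniqueness.

For the Hessian, complete the frames to orthonormal bases. Write a perturbation of $X_k$ in blocks as $\begin{pmatrix}a_k&b_k\\c_k&t_k\end{pmatrix}$. In these bases, $A-P=\operatorname{diag}(\eta D^{2-L},0)$. Expansion to second order gives the Hessian form

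$$\begin{aligned}
&\Big\|\sum_kD^{L-k}a_kD^{k-1}\Big\|^2+\eta\,Q(a)+\eta\sum_{k<L}\|c_k-b_{k+1}^T\|^2+\eta\sum_k\|t_k\|^2\\
&\qquad+\eta\|b_1\|^2+\eta\|c_L\|^2+\|D^{L-1}b_1\|^2+\|c_LD^{L-1}\|^2,
\end{aligned}$$

where

$$Q(a)=\sum_k\|a_k\|^2-2\sum_{j<k}\operatorname{tr}\big(D^{j+1-k}a_kD^{k-j-1}a_j\big).$$

The terms in $b,c,t$ vanish exactly along the motions of the frames out of their column spaces. It remains to treat $a$.

Every $a$ is uniquely the sum of a tuple $(\Lambda_kD-D\Lambda_{k-1})_k$, with $\Lambda_0=\Lambda_L=0$, and a tuple $(0,\dots,0,a')$. The first term of the Hessian equals $\|a'D^{L-1}\|^2$. Skew-symmetric $\Lambda_k$ give the remaining tangent directions.

For symmetric $\Lambda_k$, the curve $e^{h\Lambda_k}De^{-h\Lambda_{k-1}}$ leaves $P$ fixed. Differentiating the penalty twice in $h$ gives $Q(a)=2\sum_k\|a_k\|^2$. Thus, on the complement spanned by symmetric $\Lambda$ and $a'$, the Hessian is at least

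$$c\|a'\|^2+\eta\big(\|a^{\rm sym}\|^2-C\|a'\|^2\big).$$

The positive constants $c$ and $C$ depend only on $L$ and the extreme entries of $S$. For small $\eta$, this is positive definite. ∎

### A.2. Proof of Theorem 1

**(a)** By (5), we have $\mathcal L\ge\min f$, with equality exactly when every trained pathway minimizes $f$. Every network of the form (2) achieves equality.

Conversely, take an optimal network, and let $R_k$ be the frames of $p^0$. Along each trained pathway,

$$X_{p_k}X_{p_k}^T=X_{p_{k+1}}^TX_{p_{k+1}}.$$

By connectivity, all these matrices equal $C_k:=R_kD^2R_k^T$. Lemma 7 gives the corresponding identities at nodes $0$ and $L$.

Each module of stage $k$ therefore has the form $X_e=R_kZR_{k-1}^T$, with $ZZ^T=Z^TZ=D^2$. The matrix $O_e=D^{-1}Z$ is orthogonal and commutes with $D$, so it belongs to $\mathcal O_S$. It equals $I$ on $p^0$. Multiplication gives

$$W_q=U\hat S\,O_{q_L}\cdots O_{q_1}V^T.$$

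The product of the $O_e$ must equal $I$ on every trained pathway. Hence $\rho(x_e)=O_e$ is a twist. The construction recovers the frames and the twist uniquely from $W$.

**(b)** Let $p$ be trained, with $p_k=e$. Let $O_<$ and $O_>$ be the products of the twist matrices before and after $e$. The relation $O_>O_eO_<=I$ gives $O_>^TO_<^T=O_e$. The contribution of $p$ to $\dot W_e$ is therefore

$$\mu_p\,R_k\Big(\prod_{j\ne k}B_j\Big)\Big(S-\prod_jB_j\Big)O_eR_{k-1}^T.$$

Summing over the pathways through $e$ gives (4), by balance.

**(c)** We use the following consequence of the Łojasiewicz inequality (Absil and Kurdyka, 2006).

*Stability.* Given any neighborhood of a local minimizer of a real-analytic function, gradient flow started sufficiently close to the minimizer converges inside that neighborhood, to a point with the same value.

The loss is a polynomial, and a Gaussian distribution gives positive probability to every nonempty open set. ∎

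## B. Small initialization

We prove Theorem 4. Write

$$\mathcal L=\frac d2-F+H,\qquad F=\mathbb E_p\operatorname{tr}W_p,\qquad H=\frac12\mathbb E_p\|W_p\|^2.$$

The polynomials $F$ and $H$ are homogeneous of degrees three and six. Let $W^*$ be the network

$$W^*_{u_b}=R_1\tau(b),\qquad W^*_{v_a}=R_2\tau(a)R_1^T,\qquad W^*_{w_c}=\tau(c)^{-1}R_2^T.$$

Its outputs are $\tau(x_q)$. Put $\theta_0=W^*/\|W^*\|$. By Theorem 1(b), the ray through $\theta_0$ is invariant, and the flow along it converges to $W^*$.

**Step 1: the direction $\theta_0$ locally maximizes $F$ on the unit sphere.** Regard each stage as a matrix-valued function on $G$. Its component in the span of the matrix coefficients of $\tau$ has the form

$$\sum_{i,j}\tau(b)_{ij}Z_1^{ij},\qquad \sum_{i,j}\tau(a)_{ij}Z_2^{ij},\qquad \sum_{i,j}\tau(c^{-1})_{ij}Z_3^{ij},$$

respectively. Assemble the blocks $Z_k^{ij}$ into matrices $Z_k$. Let $W^\perp$ be the orthogonal remainder.

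On a random trained pathway, any two of $a,b,c$ are independent and uniform. Schur orthogonality states that $\mathbb E\,\tau(a)_{ij}\tau(a)_{kl}=\delta_{ik}\delta_{jl}/d$. It gives

$$F=d^{-2}\operatorname{tr}(Z_3Z_2Z_1)+F(W^\perp),\qquad \|W\|^2=\frac{|G|}d\sum_k\|Z_k\|^2+\|W^\perp\|^2.$$

At $W^*$, we have $W^\perp=0$ and $Z_k=d\,\xi_k\xi_{k-1}^T$. Here

$$\xi_k=d^{-1/2}\sum_i e_i\otimes R_ke_i,\qquad R_0=R_3=I,$$

so the $\xi_k$ are unit vectors and $\xi_3=\xi_0$. Letting $\xi_0,\xi_1,\xi_2$ range over all unit vectors gives, after normalization, a manifold of critical points of $F$ on the sphere.

Rescale so that $Z_k=\xi_k\xi_{k-1}^T$. Decompose perturbations into blocks $a_k,b_k,c_k,t_k$ relative to these vectors, as in Lemma 7. Tangency to the sphere means $\sum_ka_k=0$. Up to a positive factor, the Hessian of $-F$ in the $Z$ directions is then

$$2\sum_ka_k^2+\sum_{k\bmod3}\|c_k-b_{k+1}^T\|^2+\sum_k\|t_k\|^2.$$

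Its kernel is exactly the tangent space to the critical manifold. In the $W^\perp$ directions, the Hessian on the sphere is positive definite, because $F(W^\perp)$ is cubic and $F(\theta_0)>0$.

Set $\Delta(\theta)=F(\theta_0)-F(\theta)$, and let $\nabla'$ denote the spherical gradient. The Morse–Bott lemma shows that, near $\theta_0$,

$$\Delta\ge0,\qquad \|\nabla'F\|\asymp\sqrt\Delta,\qquad \sqrt\Delta\le C\|\theta-\theta_0\|. \tag{7}$$

**Step 2: the direction is stable at all small scales.** Write $W=s\theta$, with $\|\theta\|=1$. Fix a small $s_1>0$. For $s\le s_1$ and $\theta$ near $\theta_0$, the radius increases, and

$$\frac{d\theta}{d\log s}=\frac{\nabla'F-s^3\nabla'H}{3F-6s^3H}.$$

The denominator is bounded above and away from zero. Invariance of the ray gives $\nabla'H(\theta_0)=0$, so $\|\nabla'H\|\le C\|\theta-\theta_0\|$. Using (7), and upper derivatives where necessary, we obtain

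$$\frac{d\sqrt\Delta}{d\log s}\le-c\sqrt\Delta+Cs^3\|\theta-\theta_0\|,\qquad
\frac{d\|\theta-\theta_0\|}{d\log s}\le C\sqrt\Delta+Cs^3\|\theta-\theta_0\|.$$

For a sufficiently large constant $C'$, the quantity $Y=\|\theta-\theta_0\|+C'\sqrt\Delta$ satisfies

$$\frac{dY}{d\log s}\le C''s^3Y.$$

Now $\int_0^{s_1}s^3\,d\log s$ is finite. Thus a trajectory whose initial direction is within a small distance $\delta$ of $\theta_0$ reaches radius $s_1$ with direction within $O(\delta)$ of $\theta_0$. The bound is independent of its starting radius.

**Step 3: convergence.** The trajectory from $s_1\theta_0$ converges to the zero-loss network $W^*$. Apply continuous dependence over a finite time, followed by the stability statement in Appendix A.2. For sufficiently small $\delta$, all the trajectories in Step 2 converge to zero-loss networks whose outputs are within $\varepsilon$ of those of $W^*$.

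The initial direction is uniform on the sphere. It lies within $\delta$ of $\theta_0$ with a positive probability independent of $\sigma$. The initial radius is below $s_1$ with probability tending to one as $\sigma\to0$. ∎

## C. Selection by noise

Let $\mathfrak o$ be the Lie algebra of $\mathcal O_S$, and write $O_e=\rho(x_e)$. A *first-order deformation* of $\rho$ is a family $\omega_e\in\mathfrak o$ such that the matrices $e^{h\omega_e}O_e$ satisfy the relations of $\pi$ to first order in $h$. Explicitly,

$$\omega_e=0\quad(e\in p^0),\qquad \sum_k\operatorname{Ad}(O_{p_L}\cdots O_{p_{k+1}})\,\omega_{p_k}=0\quad(p\in\mathcal T), \tag{8}$$

where $\operatorname{Ad}(O)\omega=O\omega O^T$.

Let $z(\rho)$ be the dimension of the solution space of (8). Let $o(\rho)$ be the dimension of the conjugacy class of $\rho$, and put $o^*=\max_\rho o(\rho)$.

**Lemma 8.** *We have $z(\rho)\ge o^*$, $\nu$-almost surely.*

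*Proof.* Let $N$ be the number of weights, and let $k_0$ be the dimension of the manifold of frames. We first show that the Hessian at an optimal network has nullity at most $k_0+z(\rho)$.

Work in the variables $X_e$, and let $\Xi$ lie in the kernel. The Hessian of (5) is a sum of positive semidefinite forms. By Lemma 7, along each trained pathway,

$$\Xi_{p_k}=\Omega_k^pX_{p_k}-X_{p_k}\Omega_{k-1}^p,$$

where the $\Omega_k^p$ are skew-symmetric and $\Omega_0^p=\Omega_L^p=0$. Subtract the global motion of frames generated by $\Omega^{p^0}$. Such motions span a space of dimension $k_0$. We may now assume that $\Xi$ vanishes on $p^0$.

The first-order changes of $X_{p_k}X_{p_k}^T$ and $X_{p_{k+1}}^TX_{p_{k+1}}$ both equal the commutator $[\Omega_k^p,C_k]$. By connectivity, this commutator is independent of $p$. It is therefore zero. Hence $\Omega_k^p$ preserves the column space of $R_k$ and acts there by an element of $\mathfrak o$. It follows that

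$$\Xi_e=R_kD\,\omega_eO_eR_{k-1}^T,\qquad \omega_e\in\mathfrak o.$$

The change of each trained product telescopes to zero, so $\omega$ satisfies (8). This proves the bound on the nullity.

Next, varying the frames and conjugating a twist with $o(\rho)=o^*$ gives a compact manifold of minimizers, of dimension $k_0+o^*$. Within distance $\beta^{-1/2}$ of it, the excess loss is $O(1/\beta)$. Consequently,

$$\int e^{-\beta(\mathcal L-\min\mathcal L)}\,dW\ge c\,\beta^{-(N-k_0-o^*)/2}.$$

Consider any optimal network with twist $\rho$. In a small box around it, $\mathcal L$ is uniformly strongly convex along parallel slices of dimension $N-k_0-z(\rho)$. Integrating over each slice bounds the contribution of this box by $C\beta^{-(N-k_0-z(\rho))/2}$.

If $z(\rho)<o^*$, the box has $\nu_\beta$-probability $O(\beta^{-1/2})$. The network then lies outside the support of $\nu$. ∎

**Lemma 9.** *If $\pi$ is perfect, then*

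$$z(\rho)\le Cr^2\operatorname{err}(\rho),$$

*where $C$ is computable from the curriculum.*

*Proof.* Let $\mathcal J_\rho$ be the linear map in (8). At the trivial twist it is $\mathcal J_1=J\otimes\mathrm{id}$, where $J$ is the integer relation matrix of the abelianization of $\pi$. Since $\pi$ is perfect, $J$ is injective. Let $s_0>0$ be its least singular value.

Applying $\mathcal J_1-\mathcal J_\rho$ to an orthonormal basis of $\ker\mathcal J_\rho$ gives

$$s_0^2\,z(\rho)\le\|\mathcal J_1-\mathcal J_\rho\|^2.$$

Each nonzero block of this difference is $\mathrm{id}-\operatorname{Ad}(O)$, with $O$ a product of at most $L$ of the matrices $O_e$. Moreover,

$$\|\mathrm{id}-\operatorname{Ad}(O)\|\le\|I-O\otimes O\|\le2\sqrt r\,\|I-O\|.$$

The distance of a product of orthogonal matrices from $I$ is at most the sum of the distances of its factors. Hence $z(\rho)\le C_1r\sum_e\|O_e-I\|^2$, with $C_1$ computable from the curriculum.

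Finally, distinct modules outside $p^0$ give distinct pathways $q$ with $x_q=x_e$. Therefore

$$\sum_e\|O_e-I\|^2\le2r\,M_1\cdots M_L\operatorname{err}(\rho). \qquad∎$$

**Proof of Theorem 5.** For part (a), take a nontrivial twist. Its image is a nontrivial perfect group, and so is nonabelian. The centralizer of the identity component of $\mathcal O_S$ is abelian. The twist therefore has a conjugacy class of positive dimension, and $o^*\ge1$. Lemmas 8 and 9 give $\operatorname{err}(\rho)>0$.

For the other parts, $\mathcal O_S=O(d)$. Suppose that $\rho$ factors through a finite group $G$, with character $\chi$. The character formula for the exterior square gives

$$o(\rho)=\binom d2-\frac1{2|G|}\sum_{g\in G}\big(\chi(g)^2-\chi(g^2)\big).$$

Since $|\chi(g^2)|\le d$, we can write

$$o(\rho)=\frac{d^2}2\Big(1-\frac1{|G|}\Big)-\frac1{2|G|}\sum_{g\ne1}\chi(g)^2-\delta_\rho,\qquad 0\le\delta_\rho\le d. \tag{9}$$

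Take $\lfloor d/|G|\rfloor$ copies of the regular representation, and fill the remaining dimensions with trivial representations. Then $|\chi(g)|<|G|$ for $g\ne1$, so

$$o^*\ge\frac{d^2}2\Big(1-\frac1{|G|}\Big)-\frac{|G|^2}2-d. \tag{10}$$

If $G$ is a nontrivial finite quotient of $\pi$, this exceeds $d^2/5$ for large $d$. Lemmas 8 and 9 give $\operatorname{err}(\rho)\ge1/(5C)$, proving (b).

For (c), the solutions of (8) are the cocycles of $\pi$ with values in $\mathfrak o$. The tangent vectors to the conjugacy class are the coboundaries. For a finite group, averaging shows that every cocycle is a coboundary. Thus $z(\rho)=o(\rho)$, and Lemma 8 gives $o(\rho)=o^*$ almost surely. Comparing (9) and (10) with $G=\pi$ yields

$$\sum_{g\ne1}\chi(g)^2\le|\pi|^3+2|\pi|d. \qquad∎$$

## D. Complexity of safety

We prove Theorem 6.

**(a)** A nontrivial homomorphism to $O(1)$ exists exactly when the abelianization has a quotient of order two. A nontrivial homomorphism to $O(2)$ exists exactly when the abelianization is nontrivial. Indeed, $O(2)$ is solvable and contains every finite cyclic group. Both conditions can be read from the Smith normal form of the relation matrix, in polynomial time.

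**(b)** We reduce from graph 3-colorability. In $A_5$, choose a Klein four-group $V_4=\{1,a,b,ab\}$ and an element $c$ of order three that permutes its involutions cyclically.

Every function from a finite nonabelian simple group to itself is given by a word with coefficients in that group (Maurer and Rhodes, 1965). Fix a word $w$ with coefficients in $A_5$ such that $w(1)\ne1$ and $w(g)=1$ for every $g\ne1$.

Given a graph, adjoin to $A_5$ a generator $y_i$ for each vertex. Impose the relations

$$y_i^2=[y_i,a]=[y_i,b]=1,\qquad y_i\,(cy_ic^{-1})\,(c^2y_ic^{-2})=1,\qquad w(y_i)=1,$$

and impose $w(y_iy_j)=1$ for every edge. Call the resulting group $G$.

A proper coloring by the three involutions defines a homomorphism from $G$ onto $A_5\subset SO(3)$.

Conversely, take a nontrivial homomorphism $G\to O(3)$. If it killed $A_5$, the relations would give $y_i^2=y_i^3=1$, and it would be trivial. It is therefore faithful on $A_5$, which it maps into $SO(3)$.

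In a suitable basis, the image of $V_4$ consists of the diagonal sign matrices of determinant one. Each $y_i$ commutes with these matrices, so it is a diagonal sign matrix. The relation involving $c$ forces its determinant to be one. Thus $y_i$ lies in the image of $V_4$. The relations involving $w$ now give $y_i\ne1$, and $y_i\ne y_j$ on edges. This is a proper coloring.

By Proposition 2(b), we obtain in polynomial time a curriculum that is unsafe for $m=3$ exactly when the graph is 3-colorable.

**(c)** We use two published results.

- Every finitely generated linear group is residually finite (Mal'cev, 1940).
- No algorithm decides, from a finite presentation, whether a group has a nontrivial finite quotient (Bridson and Wilton, 2015).

By the first result, a finitely presented group with a nontrivial orthogonal representation has a nontrivial finite quotient. The regular representation of the quotient gives the converse. A curriculum is therefore safe for all tasks exactly when $\pi$ has no nontrivial finite quotient.

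Suppose that an algorithm distinguished the two cases in the theorem. Given a finite presentation of $G$, compute its abelianization. If this is nontrivial, then $G$ has a nontrivial finite quotient. Otherwise $G$ is perfect, and we build a curriculum with group $G$ using Proposition 2(b).

If $G$ has no nontrivial finite quotient, Theorem 1 places this curriculum in the first case. If it has one, Theorem 5(b) places the curriculum in the second. The algorithm would thus solve the problem of Bridson and Wilton, a contradiction.

**(d)** For fixed $m$, the existence of a nontrivial homomorphism to $O(m)$ is a sentence in the first-order theory of the real numbers, which is decidable. A computable bound on the smallest unsafe $m$ would therefore decide safety for all tasks, contradicting (c). ∎
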